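# Pessimistic Data Integration Is Optimal up to Constants for Every Solid Shift Model under Dependent Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether any method of integrating historical controls into an A/B test can substantially outperform pessimistic selection of a context-dependent weight. We work with finitely many contexts, condition on the design, and take the noise scales as known. For sub-Gaussian noise with unknown dependence, the answer is no. If some estimator satisfies an error bound that is nondecreasing in the size of the posterior shift in each context, then pessimistic selection from suitable policy classes satisfies the same bound up to a universal constant. As a consequence, we determine the minimax risk up to universal constants for every solid shift model, meaning one closed under reducing the size of the shift in any context. The cost of the shift is the best trade-off between the Gaussian complexity of a policy class and the bias it leaves. The same formula holds up to a logarithm of the number of contexts for independent Gaussian rewards, and for independent finite-variance rewards with bounded means. With only finite variance and unknown dependence, a weight fixed in advance is already minimax up to constants.

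## 1 Introduction

Online experiments are short, while records collected under the control policy are plentiful. Adding these records to the control group reduces the variance of the estimated average treatment effect (ATE). It also introduces bias in every context where the mean reward has changed since they were collected. This change is called the posterior shift.

Wu et al. [1] proposed to let the weight on historical data depend on the context, to regard it as a policy, and to learn it pessimistically from a policy class. Their analysis compares the result with other weighted estimators. It leaves open how the class should be chosen and whether weighting is the right approach at all. A general estimator could model the shift, threshold it, or extrapolate it across contexts, and it is not evident that selecting a weight can keep up.

This paper compares pessimistic weight selection with all estimators. We consider $K$ contexts, a fixed design and known noise scales. Our contributions are as follows.

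**Methodologically**, we give a pessimistic rule that estimates the bias of a policy by comparing it with every other candidate. The rule needs no sample splitting and no knowledge of how the errors depend on one another.

**Theoretically**, we show that nothing substantially better exists under sub-Gaussian noise with unknown dependence. From any estimator and any monotone bound on its error, we construct policy classes with which the rule attains that bound up to a universal constant (Theorem 2). For every solid shift model $\Theta$, the minimax risk is then governed by

$$\Gamma(\Theta)=\inf_{\text{policy classes}}\{\text{Gaussian width}+\text{radius}+\text{worst-case bias of the best policy}\}.$$

No convexity, smoothness or entropy condition is imposed on $\Theta$, and the shift may change sign across contexts. Table 1 gives this result and its counterparts for three other kinds of noise.

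Table 1: Minimax mean squared error (MSE) over a solid model (Theorem 3). Here $V_0$ is the optimal variance without shift, $\Gamma_1$ restricts $\Gamma$ to a single policy, and $c,C$ are universal constants. In (iii), mean rewards and shifts are at most $\kappa$ times the reward scale.

| Noise | Lower bound | Upper bound |
|---|---|---|
| (i) Sub-Gaussian, unknown dependence | $V_0+c\Gamma^2$ | $(\sqrt{V_0}+C\Gamma)^2$ |
| (ii) Independent Gaussian | $V_0+c\Gamma^2/\log(K+2)$ | $V_0+C\Gamma^2$ |
| (iii) Independent, finite variance | $c\{V_0+\Gamma^2/\log(K+2)\}$ | $(\sqrt{V_0}+C\kappa\Gamma)^2$ |
| (iv) Finite variance, unknown dependence | $V_0+c\Gamma_1^2$ | $V_0+\Gamma_1^2$ |

## 2 Related work

Our work draws on data integration, estimator selection and the estimation of linear functionals.

**Data integration**. Without posterior shift, efficient pooling is understood [2]. Pessimistic selection was introduced for a constant weight in [3] and for context-dependent weights in [1]. The cost of adapting to an unknown amount of bias is studied in [4, 5], and selective borrowing in [6]. Yao and Yin [7] construct minimax adaptive corrections when the shift lies in a reproducing kernel Hilbert space ball. Those models are convex. Ours include nonconvex models, such as a shift confined to an unknown part of the population.

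**Pessimism and estimator selection**. Penalizing a policy by its uncertainty goes back to counterfactual risk minimization [8]. Our pairwise comparisons and the proof of Theorem 1 follow Goldenshluger and Lepski [9]. A related rule was used for off-policy evaluation in [10]. Our heavy-tailed variant combines robust means with chaining, as in [11]. These works bound the error for a given class of candidates. Our main result goes the other way and produces a good class from an arbitrary estimator.

**Linear functionals**. The bias from pooling is a linear functional of the shift. Over convex sets in Gaussian noise, affine estimators are nearly minimax [12]. Cai and Low [13] treat finite unions of convex sets, with bounds that depend on the number of sets. Sharp rates are known under sparsity [14, 15]. We know of no published formula in terms of policy classes that covers every solid set.

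Our lower bounds use the constrained risk argument of Brown and Low [16] and the second moment method [17]; see [18] for recent work on the latter over general sets. Absorbing a signal into an unknown noise law is a device used for sparse vectors in [19]. Writing a Gaussian width as an optimization over couplings is an idea of Fernique, recently revisited in [20]. The new steps are a duality between policy classes and nonnegative shifts (Lemma 2) and an overlap bound for such shifts (Lemma 3).

## 3 Pessimistic selection of weight policies

We first set up the model and two baseline estimators, and then define the selection rule. Products, absolute values, minima and inequalities of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The vector $g$ is standard Gaussian in $\mathbb R^K$. The letters $c,C$ denote positive universal constants that may change between lines.

### 3.1 Setup and two baseline estimators

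Index the contexts by $j=1,\dots,K$. Index the treated, experimental control and historical groups by $i=1,0,h$. We condition on the cell sizes $n_{ij}\ge1$. They are arbitrary, which allows for covariate and policy shifts. The average reward in each cell is

$$\bar R_{ij}=\mu_{ij}+s_{ij}\varepsilon_{ij},$$

where $\varepsilon\in\mathbb R^{3K}$ has mean zero and the scales $s_{ij}>0$ are known. For known context weights $p_j>0$, such as the frequencies in the experiment, the target is

$$\mathrm{ATE}=\sum_jp_j(\mu_{1j}-\mu_{0j}).$$

The posterior shift is $b_j=\mu_{hj}-\mu_{0j}$. Define

$$d_j^2=s_{0j}^2+s_{hj}^2,\qquad \gamma_j=s_{0j}^2/d_j^2,\qquad a_j=p_j\gamma_jd_j,\qquad \theta_j=b_j/d_j .$$

The standardized differences between the two control groups are

$$Y_j=(\bar R_{hj}-\bar R_{0j})/d_j=\theta_j+\xi_j,\qquad \xi_j=(s_{hj}\varepsilon_{hj}-s_{0j}\varepsilon_{0j})/d_j.$$

A *policy* is a vector $w\in[0,1]^K$. It defines the weighted estimator

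$$\widehat{\mathrm{ATE}}(w)=\sum_jp_j\big\{\bar R_{1j}-\bar R_{0j}-\gamma_j(1-w_j)(\bar R_{hj}-\bar R_{0j})\big\}.$$

The choice $w=1$ gives the experimental-data-only estimator (EDO). The choice $w=0$ pools by inverse variances and gives the minimal-variance estimator (MVE).

Put $\eta_j=(s_{hj}\varepsilon_{0j}+s_{0j}\varepsilon_{hj})/d_j$ and $\bar s_j=s_{0j}s_{hj}/d_j$. The map $\varepsilon\mapsto(\varepsilon_1,\eta,\xi)$ is orthogonal, and

$$\widehat{\mathrm{ATE}}(w)-\mathrm{ATE}=N+\langle aw,Y\rangle-\langle a,\theta\rangle,\qquad N=\sum_jp_j(s_{1j}\varepsilon_{1j}-\bar s_j\eta_j).\tag{1}$$

Let $V_0=\sum_jp_j^2(s_{1j}^2+\bar s_j^2)$. When $\varepsilon$ has identity covariance, MVE has variance $V_0$ and EDO has variance $V_0+\|a\|^2$.

### 3.2 A pessimistic estimator based on pairwise comparisons

For a policy $w$ and a finite nonempty policy class $\mathcal W$, define

$$B(w,\theta)=\langle a(1-w),|\theta|\rangle,\qquad B(\mathcal W,\theta)=\min_{w\in\mathcal W}B(w,\theta),$$

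$$G(\mathcal W)=\mathbb E\max_{w\in\mathcal W}\langle aw,g\rangle,\qquad \mathrm{rad}(\mathcal W)=\max_{w\in\mathcal W}\|aw\|.$$

The quantity $B$ bounds the bias a policy leaves. The radius measures the noise added by discarding historical data, and the Gaussian width $G$ measures the cost of searching the class. We allow several classes of increasing complexity.

**Assumption 1** (Policy classes). *The classes $\mathcal W_1,\mathcal W_2,\dots$ (finitely or infinitely many) are finite and nonempty, and for some $t>0$ they satisfy $G(\mathcal W_k)+\sqrt k\,\mathrm{rad}(\mathcal W_k)\le2^kt$ for all $k$.*

Set $\mathrm{pen}(w)=A2^kt$, where $k$ is the first index with $w\in\mathcal W_k$ and $A$ is a universal constant fixed in Appendix B.1. The policy $w\oplus w'=w+w'-ww'$ discards whatever either $w$ or $w'$ discards. We estimate the bias of $w$ by the largest significant change that further discarding can cause:

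$$\widehat{\mathrm{bias}}(w)=\sup_{w'}\Big\{\big|\widehat{\mathrm{ATE}}(w\oplus w')-\widehat{\mathrm{ATE}}(w)\big|-\mathrm{pen}(w')\Big\}_+ .\tag{2}$$

The difference in (2) equals $\langle aw'(1-w),Y\rangle$. We select

$$\widehat w\in\arg\min_w\big\{\widehat{\mathrm{bias}}(w)+\mathrm{pen}(w)\big\}\tag{3}$$

and report $\widehat{\mathrm{ATE}}(\widehat w)$. In (2) and (3), policies range over $\bigcup_k\mathcal W_k$, and ties are broken in a fixed order. The minimum exists because only finitely many policies have a penalty below any given level.

## 4 Statistical properties and analytical comparisons

We first bound the error of the proposed estimator and then compare it with all other estimators. We consider four scenarios.

(i) **Dependent sub-Gaussian noise**: the law of $\varepsilon$ is unknown and satisfies $\mathbb Ee^{\langle u,\varepsilon\rangle}\le e^{\|u\|^2/2}$ for all $u$.

(ii) **Independent Gaussian noise**: $\varepsilon\sim N(0,I)$.

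(iii) **Independent heavy-tailed rewards**: the individual rewards are independent with variance at most $\sigma^2$. Moreover $s_{ij}=\sigma/\sqrt{n_{ij}}$ and $|\mu_{ij}|\le\kappa\sigma$, with $\sigma$ and $\kappa\ge1$ known.

(iv) **Dependent heavy-tailed noise**: the law of $\varepsilon$ is unknown and satisfies $\mathbb E\varepsilon\varepsilon^\top\preceq I$.

In (iii) the data are the individual rewards. In the other scenarios they are the cell averages, and the experimental means are unrestricted.

**Theorem 1** (MSE of the proposed estimator). *Under Assumption 1, let $\Delta(\theta)=\min_k\{2^kt+B(\mathcal W_k,\theta)\}$. In scenario (i), for every $\theta\in\mathbb R^K$,*

$$\mathrm{MSE}\big(\widehat{\mathrm{ATE}}(\widehat w)\big)\le\big\{\sqrt{V_0}+C\Delta(\theta)\big\}^2.$$

*In scenario (ii), the MSE is at most $V_0+C\Delta(\theta)^2$.*

Our main result is the converse. Up to constants, every achievable monotone error bound is implied by a bound of this form.

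**Theorem 2** (Completeness). *Let $r:[0,\infty)^K\to(0,\infty]$ be nondecreasing in each coordinate, with $r(0)<\infty$. Suppose some estimator satisfies*

$$\mathrm{MSE}\le V_0+r(\theta)^2\tag{4}$$

*for all $\theta\ge0$, all experimental means and all noise laws of scenario (i). Then there are classes satisfying Assumption 1 with $t=Cr(0)$ such that*

$$B(\mathcal W_k,\theta)\le2^kt\quad\text{whenever}\quad r(|\theta|)\le2^kr(0).\tag{5}$$

*With these classes, throughout scenario (i) and for every $\theta\in\mathbb R^K$,*

$$\mathrm{MSE}\big(\widehat{\mathrm{ATE}}(\widehat w)\big)\le\big\{\sqrt{V_0}+Cr(|\theta|)\big\}^2.\tag{6}$$

*If (4) is assumed only in scenario (ii), the same conclusions hold with $C\sqrt{\log(K+2)}$ in place of $C$.*

The competing estimator is arbitrary, and one rule matches its bound at all shifts simultaneously. The theorem therefore covers adaptive guarantees as well as worst-case ones. The hypothesis concerns only nonnegative shifts, while the conclusion covers all signs.

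The proof rests on a dichotomy. Either a small policy class removes the bias, or there is a random nonnegative shift that carries a large bias and could pass for noise. In the second case no estimator can succeed.

We next specialize to a fixed model for the shift.

**Assumption 2** (Solid model). *The set $\Theta\subset\mathbb R^K$ is nonempty, and $\theta\in\Theta$ together with $|\theta'|\le|\theta|$ implies $\theta'\in\Theta$. In scenario (iii), we also require $|d_j\theta_j|\le\kappa\sigma$ for all $\theta\in\Theta$ and all $j$.*

Examples include weighted $\ell_q$ balls for any $q>0$, shifts supported on some member of an arbitrary family of market segments, and all unions and intersections of these. Define

$$\Gamma=\inf_{\mathcal W}\Big\{G(\mathcal W)+\mathrm{rad}(\mathcal W)+\sup_{\theta\in\Theta}B(\mathcal W,\theta)\Big\},\qquad \Gamma_1=\inf_w\Big\{\|aw\|+\sup_{\theta\in\Theta}B(w,\theta)\Big\},$$

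where the first infimum is over finite classes.

**Theorem 3** (Minimax risk). *Under Assumption 2, the minimax MSE over $\theta\in\Theta$ and over the means and noise laws allowed by each scenario satisfies the bounds in Table 1. The upper bounds are achieved by rule (3) in scenarios (i) and (ii), by its variant in Appendix A in scenario (iii), and by a fixed policy in scenario (iv).*

**Corollary 1** (Oracle property). *Consider any sequence of problems satisfying Assumption 2. In scenario (i), some sequence of estimators has worst-case MSE $(1+o(1))V_0$ if and only if $\Gamma=o(\sqrt{V_0})$, and then rule (3) with suitable classes is such a sequence. In scenario (iv), the necessary and sufficient condition is $\Gamma_1=o(\sqrt{V_0})$.*

**Corollary 2** (Shift in a few unknown contexts). *Let $K\ge2$ and $a_j=\alpha$ for all $j$. Let $\Theta$ consist of all vectors with at most $s$ nonzero coordinates, where $1\le s\le K$. Then, up to universal constants,*

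$$\Gamma^2\asymp\alpha^2\min\{s^2\log(eK/s),K\},\qquad\text{whereas}\qquad\Gamma_1^2=\alpha^2K.$$

We next compare these rates with those of other approaches.

- **EDO, MVE and fixed weights**: In Corollary 2 with $s=1$, every fixed policy has worst-case MSE at least $V_0+\alpha^2K$. Learning the policy reduces the second term to order $\alpha^2\log K$ in scenario (ii). In scenario (iv), no estimator improves its order.

- **The pessimistic estimator of [1]**: Its bias estimate compares $w$ with EDO only. In scenario (ii) that comparison has standard error $\|a(1-w)\|$, and $\|a(1-w)\|+\|aw\|\ge\|a\|$ for every policy. The comparisons in (2) have standard error at most $\|aw'\|$, which can be far smaller.

- **Estimators that know the noise law**: In Corollary 2 and scenario (ii), correcting MVE with the estimator of [14] gives MSE at most $V_0+C\alpha^2s^2\log(1+K/s^2)$. For $s\asymp\sqrt{K/\log K}$, this excess is smaller than $\Gamma^2$ by a factor of order $\log K/\log\log K$. Scenarios (i) and (ii) therefore have different rates. The logarithm in row (ii) of Table 1 is necessary up to a factor $\log\log K$.

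## Discussion

Treating the weight as a policy loses only a constant factor when the noise is sub-Gaussian with unknown dependence and the error bound is monotone in the shift. In that setting, designing an estimator reduces to designing policy classes. For a finite list of candidate shifts, the proof of Lemma 2 obtains such a class from a convex program. Natural next questions are how to compute with these classes in large structured models, and what happens for dependent noise with tails between scenarios (i) and (iv).

# Appendix

For a finite set $T\subset\mathbb R^K$, write $\mathsf G(T)=\mathbb E\max_{v\in T}\langle v,g\rangle$. We use four published results.

- **(F1) Sudakov–Fernique inequality** [22, Section 7.2]. If two finite centered Gaussian processes satisfy $\mathbb E(X_v-X_{v'})^2\le\mathbb E(X'_v-X'_{v'})^2$ for all $v,v'$, then $\mathbb E\max X_v\le\mathbb E\max X'_v$.

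- **(F2) Talagrand's comparison theorem** [21; 22, Sections 8.5–8.6]. There is a universal $C_0$ with the following property. If $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$, then for $x\ge1$, with probability at least $1-2e^{-x^2}$,
$$\max_{v\in T}|\langle v,\xi\rangle|\le C_0\Big\{\mathsf G(T)+x\max_{v\in T}\|v\|\Big\}.$$

- **(F3) Talagrand's convex hull theorem** [21, Chapter 2]. If $0\in T$, there are finitely many vectors $u_1,u_2,\dots$ with $\|u_m\|^2\le1/\log(m+2)$ such that $T\subset C\,\mathsf G(T)\operatorname{conv}\{0,u_1,u_2,\dots\}$.

- **(F4) Sion's minimax theorem** [23]. Let a real function on a product of two convex sets, one of them compact, be convex and continuous in the first argument and concave and continuous in the second. Then the infimum over the first and the supremum over the second can be interchanged.

## A Implementation details for heavy-tailed rewards

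In scenario (iii), we replace $Y$ by a robust version before selecting a policy. Given a finite class $\mathcal W$, let

$$T=\{aw'(1-w):w,w'\in\mathcal W\cup\{0\}\}.$$

Take vectors $u_m$ for $T$ from (F3), and put $x_m=\log(m+2)$.

- Step 1: Write $\langle u_m,Y\rangle=\sum_lZ_{ml}$, with one term for each individual control reward. Clip each term to $[-\kappa/x_m,\kappa/x_m]$, and call the resulting sum $S_m$.
- Step 2: Let $\widetilde Y$ be the minimizer of $\max_m|S_m-\langle u_m,y\rangle|$ over $y\in\mathbb R^K$ that has the smallest norm.
- Step 3: Choose $\widehat w\in\mathcal W$ to minimize $\max_{w'\in\mathcal W}|\langle aw'(1-w),\widetilde Y\rangle|$. Report $\widehat{\mathrm{ATE}}(0)+\langle a\widehat w,\widetilde Y\rangle$.

## B Proofs of the theorems and corollaries

### B.1 Proof of Theorem 1

We begin with a deterministic bound, valid for any nonnegative penalties.

**Lemma 1** (Selection error). *Let $Y=\theta+\xi$ and $Z\ge0$. Suppose that all candidate policies $w,w'$ satisfy*

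$$|\langle aw,\xi\rangle|\le\mathrm{pen}(w)+Z,\qquad|\langle aw'(1-w),\xi\rangle|\le\mathrm{pen}(w)+\mathrm{pen}(w')+Z.$$

*Then, for every candidate $w$,*

$$|\langle a\widehat w,Y\rangle-\langle a,\theta\rangle|\le3B(w,\theta)+6\,\mathrm{pen}(w)+4Z.$$

*Proof.* Since $|\langle aw'(1-w),\theta\rangle|\le B(w,\theta)$, we have $\widehat{\mathrm{bias}}(w)\le B(w,\theta)+\mathrm{pen}(w)+Z$. By (3),

$$E:=\widehat{\mathrm{bias}}(\widehat w)+\mathrm{pen}(\widehat w)\le B(w,\theta)+2\,\mathrm{pen}(w)+Z.$$

Now decompose

$$\langle a,\theta\rangle-\langle a\widehat w,Y\rangle=\langle a(1-w)(1-\widehat w),\theta\rangle+\langle aw(1-\widehat w),Y\rangle-\langle aw(1-\widehat w),\xi\rangle-\langle a\widehat w,\xi\rangle.$$

In absolute value, the first term is at most $B(w,\theta)$, and the second is at most $\widehat{\mathrm{bias}}(\widehat w)+\mathrm{pen}(w)$. The hypothesis bounds the last two. The total is at most $B(w,\theta)+2E+2\,\mathrm{pen}(w)+2Z$, which gives the claim. $\square$

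*Proof of Theorem 1.* Set $A=4C_0$ and $t_k=2^kt$ for $k\ge1$. For bookkeeping, let $t_0=0$ and $\mathcal W_0=\{0\}$. For $k\ge0$ and $l\ge1$, define

$$T_{kl}=\{aw'(1-w):w\in\mathcal W_k,\ w'\in\mathcal W_l\}.$$

For any four policies,

$$\|aw'(1-w)-av'(1-v)\|^2\le2\|a(w-v)\|^2+2\|a(w'-v')\|^2.\tag{7}$$

By (F1), $\mathsf G(T_{kl})\le\sqrt2(t_k+t_l)$. With $m=\max(k,l)$, every vector in $T_{kl}$ has norm at most $t_l/\sqrt l\le t_m/\sqrt m$. Put

$$Z_{kl}=\Big\{\max_{v\in T_{kl}}|\langle v,\xi\rangle|-A(t_k+t_l)\Big\}_+ .$$

Applying (F2) with $x=2\sqrt m+z$ gives $\mathbb P(Z_{kl}>C_0t_mz)\le2e^{-4m-z^2}$ for $z\ge0$. Hence $Z=\sup_{k,l}Z_{kl}$ satisfies

$$\mathbb EZ^2\le\sum_{m\ge1}(2m+1)\,2C_0^2\,4^mt^2e^{-4m}\le Ct^2.$$

This $Z$ meets the hypothesis of Lemma 1, so $\langle a\widehat w,Y\rangle-\langle a,\theta\rangle$ has $L^2$ norm at most $C\Delta(\theta)$. Since $\mathbb EN^2\le V_0$, the first claim follows from (1). In scenario (ii), $N$ is centered and independent of $Y$, which gives the second. $\square$

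### B.2 Supporting lemmas

Let $0<\delta\le1$. We call a finitely supported random vector $V\ge0$ *$\delta$-hidden* if it can be defined jointly with a random vector $X$ such that

$$\mathbb P(X\in\cdot)\le\delta^{-1}\mathbb P(g\in\cdot)\qquad\text{and}\qquad V\le\mathbb E[X\mid V].\tag{8}$$

**Lemma 2** (Duality). *Let $\Theta_+\subset[0,\infty)^K$ be nonempty and closed under decreasing coordinates within $[0,\infty)^K$. Let $k\ge1$ and $M>0$. Suppose that $\mathbb E\langle a,V\rangle\le M$ for every $4^{-k}$-hidden $V$ with values in $\Theta_+$. Then some finite policy class satisfies*

$$G(\mathcal W)+\sqrt k\,\mathrm{rad}(\mathcal W)\le CM,\qquad\sup_{\theta\in\Theta_+}B(\mathcal W,\theta)\le CM.$$

*Proof.* Put $\delta=4^{-k}$ and fix a finite nonempty set $F\subset\Theta_+$.

**1. A game with unbounded weights.** One player chooses vectors $u_\theta\in[0,\infty)^K$ for $\theta\in F$. The other chooses functions $q_\theta\ge0$ on $\mathbb R^K$ with $\sum_\theta q_\theta\le1/\delta$ and $\sum_\theta\mathbb Eq_\theta(g)=1$. The payoff is

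$$H(u,q)=\sum_{\theta\in F}\mathbb E\Big[q_\theta(g)\big\{\langle u_\theta,g\rangle+\langle(a-u_\theta)_+,\theta\rangle\big\}\Big].$$

It is convex and continuous in $u$. It is linear and weakly continuous in $q$, which ranges over a convex, weakly compact subset of an $L^2$ space. By (F4),

$$J:=\inf_u\max_qH(u,q)=\max_q\inf_uH(u,q).$$

Constant functions $q_\theta$ show that $J\ge0$.

**2. The value is the bias of a hidden shift.** Let $q$ attain the maximum on the right. Put $\pi_\theta=\mathbb Eq_\theta(g)$ and $z_\theta=\mathbb E[q_\theta(g)g]$. If a coordinate of some $z_\theta$ were negative, sending that coordinate of $u_\theta$ to infinity would give $J=-\infty$. Therefore $z_\theta\ge0$ for all $\theta$. Minimizing coordinate by coordinate gives

$$J=\sum_\theta\langle a,\min(z_\theta,\pi_\theta\theta)\rangle.$$

Define $(\vartheta,X)$ by $\mathbb P(\vartheta=\theta,X\in dx)=q_\theta(x)\mathbb P(g\in dx)$, and set $V=\min(\vartheta,\mathbb E[X\mid\vartheta])$. Then $0\le V\le\vartheta$, so $V\in\Theta_+$. Since $V$ is a function of $\vartheta$, the tower property gives (8). Thus $J=\mathbb E\langle a,V\rangle\le M$.

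**3. A policy class for $F$.** Choose $u$ with $\max_qH(u,q)\le2M$. First let $q_\theta$ be the indicator that $\theta$ maximizes $\langle u_\theta,g\rangle$, with ties broken in a fixed order. This gives

$$\mathbb E\max_\theta\langle u_\theta,g\rangle\le2M.$$

Next fix one $\theta$. Let $q_\theta$ be $1/\delta$ times the indicator of the half-space of Gaussian measure $\delta$ in the direction $u_\theta$ (any direction if $u_\theta=0$), and let the other functions vanish. The upper $4^{-k}$-quantile of $N(0,1)$ is at least $c\sqrt k$, so

$$c\sqrt k\,\|u_\theta\|+\langle(a-u_\theta)_+,\theta\rangle\le2M.$$

Define the policy $w_\theta$ by $aw_\theta=\min(a,u_\theta)$. Then $B(w_\theta,\theta)=\langle(a-u_\theta)_+,\theta\rangle$. Clipping increases neither norms nor pairwise distances, so by (F1) it does not increase the width. The class $\{w_\theta:\theta\in F\}$ therefore satisfies the required bounds on $F$.

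**4. One class for all of $\Theta_+$.** Round each weight up to a multiple of $1/n$, where the integer $n$ satisfies $\sqrt k\sum_ja_j\le nM$. Rounding does not increase $B$, and it increases each of $G$ and $\sqrt k\,\mathrm{rad}$ by at most $M$.

The grid does not depend on $F$, and it supports only finitely many classes. Consider those that satisfy the resulting complexity bound. If each of them violated the bias bound at some point of $\Theta_+$, taking $F$ to consist of these points would contradict what we have just proved. $\square$

The next lemma shows that a hidden shift can pass for noise. Its second part relies on the nonnegativity obtained in Step 2.

**Lemma 3** (Hidden shifts resemble noise). *Let $V$ be $\delta$-hidden.*

*(a) Let $\zeta$ be independent of $V$, equal to $1$ and $-1$ with probability $\delta/2$ each, and equal to $0$ otherwise. Then $\mathbb Ee^{\langle u,\zeta V\rangle}\le e^{\|u\|^2/2}$ for all $u$.*

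*(b) Let $V'$ be an independent copy of $V$, and put $\ell=\log(K+2)$. Then $\mathbb E\exp\{\langle V,V'\rangle/(25\ell)\}\le2/\delta$.*

*Proof.* (a) By (8), $|\langle u,V\rangle|\le\mathbb E[\langle|u|,X\rangle\mid V]$. Jensen's inequality and the bound on the law of $X$ give

$$\mathbb Ee^{\langle u,\zeta V\rangle}=1+\delta\,\mathbb E(\cosh\langle u,V\rangle-1)\le1+\mathbb E(\cosh\langle|u|,g\rangle-1)=e^{\|u\|^2/2}.$$

(b) The same reasoning gives, for $u\ge0$ and integers $n\ge1$,

$$\mathbb Ee^{\langle u,V\rangle}\le\delta^{-1}e^{\|u\|^2/2},\qquad\mathbb E\|V\|^{2n}\le\delta^{-1}\mathbb E\|g\|^{2n}\le\delta^{-1}(K+2n)^n.\tag{9}$$

We may assume that $V$ is not identically zero. For $I=(j_1,\dots,j_n)\in\{1,\dots,K\}^n$, write $V_I=V_{j_1}\cdots V_{j_n}$ and $P_I=\mathbb EV_I$. Indices with $P_I=0$ have $V_I=0$ almost surely and are omitted. Put $m_I=\mathbb E[V_IV]/P_I$ and $M_n=\mathbb E\langle V,V'\rangle^n$. Then

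$$M_n=\sum_IP_I^2,\qquad M_{n+1}=\sum_IP_I^2\|m_I\|^2.$$

Because $V\ge0$, the variable $V_I/P_I$ is a probability density, and $m_I\ge0$ is the mean of $V$ under it. By Jensen's inequality, its relative entropy is at most $\log(\mathbb EV_I^2/P_I^2)$. The variational inequality for relative entropy, applied to $\langle m_I,V\rangle$, gives

$$\|m_I\|^2\le\log\frac{\mathbb EV_I^2}{P_I^2}+\log\mathbb Ee^{\langle m_I,V\rangle}\le\log\frac{\mathbb EV_I^2}{\delta P_I^2}+\frac{\|m_I\|^2}2.$$

Average this bound with weights $P_I^2/M_n$. Concavity of the logarithm and the identity $\sum_IV_I^2=\|V\|^{2n}$ yield

$$\frac{M_{n+1}}{M_n}\le2\log\frac{\mathbb E\|V\|^{2n}}{\delta M_n}.$$

Let $x=M_n^{1/n}$. Since $\langle V,V'\rangle\ge0$, Lyapunov's inequality gives $x\le M_{n+1}/M_n$. By (9),

$$x\le2n\log\frac{K+2n}x+4\log\frac1\delta.$$

If $x\ge n$, the first logarithm is at most $\ell$. If $x<n$, then $x\le2n\ell$ because $\ell>1$. In both cases $x\le2n\ell+4\log(1/\delta)$, so

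$$M_n\le(4n\ell)^n+\{8\log(1/\delta)\}^n.$$

Summing the exponential series and using $n^n\le e^nn!$, we obtain

$$\mathbb Ee^{\langle V,V'\rangle/(25\ell)}\le\sum_{n\ge1}(4e/25)^n+\delta^{-8/25}\le2/\delta.\qquad\square$$

**Lemma 4** (Constrained risk). *Consider two experiments. In the first, $\theta=0$ and $\xi$ has law $Q_0$. In the second, $\theta=U$ is a finitely supported random vector and $\xi$ has law $Q_1$, independently of $U$. In both, $(\varepsilon_1,\eta)$ is standard Gaussian and independent of $(\theta,\xi)$. Suppose the resulting laws $P_0,P_1$ of $Y$ satisfy $\int(dP_1/dP_0)^2dP_0\le2/\delta$.*

*Let $r_0,r_1>0$. Suppose that an estimator has MSE at most $V_0+r_0^2$ in the first experiment and at most $V_0+r_1^2$ in the second, for all experimental means and all values of $U$. Then*

$$\mathbb E\langle a,U\rangle\le\sqrt2\,r_1+2r_0/\sqrt\delta.$$

*Proof.* Put $\nu_j=\mu_{0j}+\gamma_jb_j$, so that

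$$\mathrm{ATE}=\sum_jp_j(\mu_{1j}-\nu_j)+\langle a,\theta\rangle.$$

The data are equivalent to $Y$ together with the variables $\mu_{1j}+s_{1j}\varepsilon_{1j}$ and $\nu_j+\bar s_j\eta_j$.

Choose between the experiments with probabilities proportional to $r_0^{-2}$ and $r_1^{-2}$. Independently, give all $\mu_{1j}$ and $\nu_j$ independent $N(0,\tau^2)$ priors. The two terms of the ATE are independent given the data, so their Bayes risks add. The Bayes risk of the first term tends to $V_0$ as $\tau\to\infty$, and that of the second does not depend on $\tau$.

Let $\psi(Y)$ be the posterior mean of $\langle a,\theta\rangle$, and let $e_0^2,e_1^2$ be its mean squared errors in the two experiments. Comparing the Bayes risk with the assumed bounds gives $e_0^2/r_0^2+e_1^2/r_1^2\le2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle a,U\rangle\le e_1+\Big|\int\psi\,dP_1\Big|\le e_1+\sqrt{2/\delta}\,e_0.\tag{10}$$

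Substituting $e_i\le\sqrt2\,r_i$ finishes the proof. $\square$

The same Gaussian priors show that the minimax MSE is at least $V_0$ in scenarios (i), (ii) and (iv).

### B.3 Proof of Theorem 2

Fix $k\ge1$. Put $\delta=4^{-k}$ and $\Theta_k=\{\theta\ge0:r(\theta)\le2^kr(0)\}$. This set contains $0$ and is closed under decreasing coordinates. Let $V$ be $\delta$-hidden with values in $\Theta_k$.

**When (4) holds in scenario (i).** Set $\lambda=1$ and $U=V$. Let $Q_1$ be the point mass at zero, and let $Q_0$ be the law of $\zeta V$. By Lemma 3(a) and the orthogonality of $\varepsilon\mapsto(\varepsilon_1,\eta,\xi)$, both noise laws belong to scenario (i). Moreover $P_0\ge(\delta/2)P_1$, so the second moment condition of Lemma 4 holds.

**When (4) holds only in scenario (ii).** Set $\lambda=5\sqrt{\log(K+2)}$, $U=V/\lambda$ and $Q_0=Q_1=N(0,I)$. A Gaussian integral gives

$$\int(dP_1/dP_0)^2dP_0=\mathbb Ee^{\langle U,U'\rangle},$$

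where $U'$ is an independent copy of $U$. This is at most $2/\delta$ by Lemma 3(b).

In both cases $U\in\Theta_k$. Lemma 4 with $r_0=r(0)$ and $r_1=2^kr(0)$ gives

$$\mathbb E\langle a,V\rangle\le4\lambda2^kr(0).$$

Lemma 2 now provides classes $\mathcal W_k$ satisfying Assumption 1 with $t=C\lambda r(0)$. They satisfy (5) because $B$ depends on $\theta$ only through $|\theta|$.

If $r(|\theta|)<\infty$, take the smallest $k\ge1$ with $r(|\theta|)\le2^kr(0)$. Then $2^kr(0)\le2r(|\theta|)$, so $\Delta(\theta)\le C\lambda r(|\theta|)$. Theorem 1 gives (6). $\square$

### B.4 Proof of Theorem 3

Write $\Theta_+=\Theta\cap[0,\infty)^K$. If $\Theta=\{0\}$, then $\Gamma=\Gamma_1=0$ and MVE gives the upper bounds. Otherwise $\Gamma>0$, because $\langle a,|\theta|\rangle\le B(\mathcal W,\theta)+\mathrm{rad}(\mathcal W)\|\theta\|$. In that case, fix a class $\mathcal W$ whose objective in the definition of $\Gamma$ is at most $2\Gamma$.

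**Scenarios (i) and (ii).** For the upper bounds, apply Theorem 1 to the single class $\mathcal W$ with $t=\Gamma$.

For the lower bounds, suppose an estimator has worst-case MSE at most $V_0+\rho^2$ with $\rho>0$. Apply Theorem 2 with $r=\rho$ on $\Theta_+$ and $r=\infty$ elsewhere. The class $\mathcal W_1$ shows that $\Gamma\le C\lambda\rho$, with $\lambda$ as in Appendix B.3.

**Scenario (iii), upper bound.** Use the notation of Appendix A. For fixed $m$, the terms $Z_{ml}$ are independent. Each reward has second moment at most $(1+\kappa^2)\sigma^2$, so

$$\sum_l\mathbb EZ_{ml}^2\le(1+\kappa^2)\|u_m\|^2\le2\kappa^2/x_m.$$

Clipping at $\kappa/x_m$ therefore changes the mean of the sum by at most $2\kappa$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\mathbb E\exp\{\pm x_m(S_m-\mathbb ES_m)/\kappa\}\le e^{2x_m}.$$

Since $x_m>1$, Markov's inequality yields, for $z\ge0$,

$$\mathbb P\big\{|S_m-\langle u_m,\theta\rangle|>\kappa(6+z)\big\}\le2(m+2)^{-2}e^{-z}.$$

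Thus $D=\max_m|S_m-\langle u_m,\theta\rangle|$ has $L^2$ norm at most $C\kappa$.

By the choice of $\widetilde Y$, we have $\max_m|\langle u_m,\widetilde Y-\theta\rangle|\le2D$. By (7) and (F1),

$$\mathsf G(T)\le2\sqrt2\,G(\mathcal W\cup\{0\})\le2\sqrt2\{G(\mathcal W)+\mathrm{rad}(\mathcal W)\}\le C\Gamma.$$

Hence (F3) gives $\max_{v\in T}|\langle v,\widetilde Y-\theta\rangle|\le C\Gamma D$. Apply Lemma 1 to $\widetilde Y$ with zero penalties. It shows that $\langle a\widehat w,\widetilde Y\rangle-\langle a,\theta\rangle$ has $L^2$ norm at most $C\kappa\Gamma$. Adding $N$, which satisfies $\mathbb EN^2\le V_0$, proves the bound.

**Scenario (iii), lower bound.** Take Gaussian rewards of variance $\sigma^2$, so that the cell averages are sufficient. Suppose an estimator has worst-case MSE at most $\rho^2$.

For $\theta\in\Theta_+$, set $\mu_1=0$, $\mu_0=-\gamma b$ and $\mu_h=(1-\gamma)b$. These means are allowed by Assumption 2. The ATE equals $\langle a,\theta\rangle$, and $Y$ is sufficient in this submodel. The conditional mean of the estimator given $Y$ therefore has MSE at most $\rho^2$.

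Let $V$ be $1/4$-hidden with values in $\Theta_+$, and put $U=V/\{5\sqrt{\log(K+2)}\}$. Lemma 3(b) and inequality (10), with $e_0,e_1\le\rho$, give $\mathbb E\langle a,U\rangle\le4\rho$. Lemma 2 then gives $\Gamma\le C\rho\sqrt{\log(K+2)}$.

Next set $\theta=0$, and compare $\mu=0$ with

$$\mu_{1j}=p_js_{1j}^2/\sqrt{V_0},\qquad\mu_{0j}=\mu_{hj}=-p_j\bar s_j^2/\sqrt{V_0}.$$

These means are at most $\sigma$ in absolute value. The two laws have Kullback–Leibler divergence $1/2$, and their ATEs differ by $\sqrt{V_0}$. Le Cam's two-point bound gives $\rho^2\ge cV_0$. Averaging the two lower bounds on $\rho^2$ proves the claim.

**Scenario (iv).** In (1), the variables $N$ and $\langle aw,\xi\rangle$ are linear forms in $\varepsilon$ with orthogonal coefficient vectors. A fixed policy therefore has MSE at most $V_0+\|aw\|^2+B(w,\theta)^2$. The infimum defining $\Gamma_1$ is attained by lower semicontinuity, which gives the upper bound.

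For the lower bound, let $0<x<\Gamma_1/2$. By (F4),

$$\min_w\Big\{\sup_{\theta\in\Theta_+}B(w,\theta)+\frac1x\sum_ja_j^2w_j\Big\}=\sup_{m\in\operatorname{conv}\Theta_+}\langle a,\min(m,a/x)\rangle.$$

The left side exceeds $x$. Otherwise some policy would have both worst-case bias and $\|aw\|$ at most $x$, giving $\Gamma_1\le2x$.

Choose $m$ for which the expression on the right exceeds $x$, and write it as the mean of a finitely supported vector in $\Theta_+$. Multiplying the coordinates of that vector by constants in $[0,1]$, we obtain $U_0\in\Theta_+$ with

$$\mathbb EU_0\le a/x,\qquad\mathbb E\langle a,U_0\rangle=x.$$

Put $f=\max(1,\langle a,U_0\rangle/x)$, so that $1\le\mathbb Ef\le2$. Let $U$ have the law of $U_0/f$ under the probability measure with density $f/\mathbb Ef$. Then $U\in\Theta_+$ and $\mathbb EU=\mathbb EU_0/\mathbb Ef$, so

$$\langle a,U\rangle\le x,\qquad\mathbb EU\le a/x,\qquad\mathbb E\langle a,U\rangle\ge x/2.$$

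For every $u$, the Cauchy–Schwarz inequality gives

$$\mathbb E\langle u,U\rangle^2\le\mathbb E\Big[\langle a,U\rangle\sum_ju_j^2U_j/a_j\Big]\le\|u\|^2.$$

Hence $U$ multiplied by an independent random sign is an allowed law $Q_0$ for $\xi$. Apply Lemma 4 with this $Q_0$, with $Q_1$ the point mass at zero, and with $\delta=1$. An estimator with worst-case MSE at most $V_0+\rho^2$ must satisfy $x/2\le4\rho$. Letting $x\uparrow\Gamma_1/2$ completes the proof. $\square$

### B.5 Proofs of Corollaries 1 and 2

Corollary 1 follows from rows (i) and (iv) of Table 1.

For Corollary 2, the class $\{1\}$ gives $\Gamma\le\alpha\sqrt K$. The indicators of all $s$-element sets leave no bias, and they have radius $\alpha\sqrt s$ and width at most $\alpha s\sqrt{2\log(eK/s)}$. This proves the upper bound.

For the lower bound, by monotonicity in $s$ it suffices to treat $s\le K/2$. The shifts are unbounded. A finite class with finite worst-case bias must therefore contain, for each $s$-element set $S$, a policy $w_S$ equal to one on $S$.

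Let $S$ index the $s$ largest coordinates of $g$. By symmetry, $\mathbb E[g\mid S]$ equals a constant $\beta$ on $S$ and $-\beta s/(K-s)$ elsewhere. The standard bound on Gaussian order statistics gives $\beta\ge c\sqrt{\log(eK/s)}$. Therefore

$$G(\mathcal W)\ge\mathbb E\langle aw_S,g\rangle\ge\alpha\beta s-\frac{\beta s\sqrt K}{K-s}\,\mathrm{rad}(\mathcal W).$$

Either $\mathrm{rad}(\mathcal W)\ge\alpha\sqrt K/4$, or the right side is at least $\alpha\beta s/2$. This proves the formula for $\Gamma$. Finally, the only single policy with finite worst-case bias is $w=1$, so $\Gamma_1=\alpha\sqrt K$. $\square$

## C Limitations

The results condition on the design and require known noise scales and an observation from each group in every context. They hold up to constants, so they do not identify the exact efficiency gain when $\Gamma$ and $\sqrt{V_0}$ are comparable. Theorem 2 matches monotone error bounds and does not cover gains that rely on a known sign pattern or on smoothness across contexts. Under independent noise the formula is accurate only up to a logarithm. The policy classes may be very large, and we make no claim of computational efficiency.
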